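\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Auditing on a Budget: Finding Positives\\ with a Bounded Number of Negative Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In auditing, an algorithm queries labels in a pool and is charged only for negative answers. Sabato, Sarwate and Srebro, who introduced the model, left open the problem of finding as many positives as possible with a budget of $B$ negative labels. We determine its minimax regret for classes of VC dimension $d$, with no assumption on the labels. Against the best hypothesis with at most $k\le B$ false positives, the regret as a fraction of the pool is $O\big(d_B/(B-k+\sqrt{d_BB})\big)$, where $d_B=d\ln(eB/d)$. This is tight, including the logarithm, for all $16\le d\le B$ and all $k\le B$. The pool size does not appear, so a fixed number of wasted investigations suffices for an arbitrarily large population. Only classes of finite VC dimension have this property. The upper bound holds for arbitrary bounded outcome-dependent costs and values, and a slower rate is attained efficiently with an ERM oracle.
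\end{abstract}

\section{Introduction}

An institution that screens transactions for fraud learns the truth about a transaction by investigating it. An investigation that uncovers fraud is useful, while any other investigation troubles an honest customer. \citet{SSS13} modeled this as active learning in which only negative labels have a cost, and called it \emph{auditing}. They studied the cost of learning a classifier, mainly for thresholds and rectangles. They also proposed, and left open, an objective closer to the application: to find as many positives as possible with a fixed budget of negative labels. We study this objective for general hypothesis classes and arbitrary labels.

Finding positives is not a consequence of learning. Suppose that the budget is $B$ and the pool has $m\gg B$ points. If one percent of the points flagged by a classifier are negative, then acting on it exhausts the budget after about $100B$ queries, however large the pool is. To investigate a constant fraction of the pool, an algorithm needs a false alarm rate of $O(B/m)$, and it must attain this rate while it is still learning.

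The usual tools do not reach this regime. Exponential weights over a class of VC dimension $d$ pay for the logarithm of the number of labelings of the pool. This can be about $d\ln m$, which exceeds the entire budget when $m$ is large. Passing to an $\epsilon$-cover does not help, because the cover element nearest to a perfect hypothesis may flag $\epsilon m$ negatives. Must the budget then grow with the population? If not, how much is lost by not knowing the best hypothesis in advance? We show that the budget need not grow, and we determine the worst-case loss up to a constant factor.

The problem is a pool version of contextual bandits with knapsacks \citep{BLS14}, with two actions. For $m$ i.i.d.\ contexts and a finite policy class $\Pi$, \citet{ADL16} obtain regret $O\big((1+\OPT/B)\sqrt{m\ln(m|\Pi|)}\big)$ at constant confidence. This is informative only when $B$ exceeds $\sqrt m$, and the small budgets of \citet{CGLS23} are also at least of this order. Our bounds are informative for budgets that do not grow with $m$. The feedback is that of apple tasting \citep{HLL00,RSRT24}, whose self-directed version is studied by \citet{DPR26}. There the main objective is the total number of mistakes, whereas our false positives are subject to a hard limit. Other formulations of the search for positives are Bayesian \citep{Garnett12}, make density assumptions \citep{JR21}, or ask for a single positive \citep{DHK26}.

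Two results for noise-free labels with full feedback are close in spirit to ours. \citet{DKTZ23} label $99\%$ of any pool with $\mathrm{poly}(d)$ mistakes when the target is a halfspace. \citet{GHMS23}, building on \citet{Hanneke12}, measure a version space by its probability of shattering random points. They obtain $O(d^2\ln m)$ mistakes and abstentions under adversarial injections, and they also point out the failure of covers. The idea of measuring a class on random unlabeled points comes from that line of work.

\subsubsection*{Notation and Setup}

We write $z_+=\max\{z,0\}$, and use $C,c$ for positive universal constants that may change between expressions. A \emph{pool} $S$ is a multiset of $m$ points of a domain $\cX$, known to the algorithm. Copies of a point are treated as separate points. Each $x\in S$ has a hidden value $\val(x)\in[0,1]$ and a hidden cost $\cost(x)\in[0,1]$. These are fixed in advance and are otherwise arbitrary. The algorithm queries points adaptively, each at most once. A query reveals both numbers, collects the value and pays the cost. An algorithm \emph{has budget $B$} if it never pays more than $B$ in total, whatever the hidden numbers and its own random choices are.

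In \emph{auditing}, a positive point has value $1$ and cost $0$, and a negative point has value $0$ and cost $1$. The general form also covers frauds of different amounts, and multiclass labels with a separate cost for each label. Our upper bounds hold in the general form, and our lower bounds hold already for auditing.

Let $\cH\subseteq\{-1,+1\}^\cX$ be a nonempty class. A hypothesis $h$ \emph{flags} $x$ if $h(x)=+1$. Let $\val(h)$ and $\cost(h)$ be the total value and cost of the pool points flagged by $h$. For integers $0\le k\le B$, define
\[
\OPT(k)=\max\{\val(h)\mid h\in\cH,\ \cost(h)\le k\},
\]
with $\OPT(k)=0$ if no hypothesis qualifies. The \emph{regret} of an algorithm is $\OPT(k)$ minus the expected value it collects. The algorithm knows $k$. If $k=B$, it competes with the best hypothesis under the same budget. The \emph{minimax auditing regret} of $\cH$ is
\[
R(\cH,B,k)=\sup_{S}\ \inf_{\text{algorithms with budget }B}\ \max_{\text{labelings of }S}\ \frac{\text{regret}}{|S|},
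\]
where the supremum is over pools of all sizes. For integers $1\le d\le B$ we write $d_B=d\ln(eB/d)$. Note that $\ln(eB)\le d_B\le B$.

\section{Budget vs.\ Regret: Summary of Results}

Our main result gives the minimax regret over the whole range of $k$.

\begin{theorem}\label{thm:main}
For all integers $16\le d\le B$ and $0\le k\le B$,
\[
\sup_{\cH:\ \mathrm{VC}(\cH)\le d}R(\cH,B,k)=\Theta\left(\frac{d_B}{B-k+\sqrt{d_BB}}\right),
\]
with universal constants. The upper bound holds for all $1\le d\le B$. Moreover, $R(\cH,B,B)\to0$ as $B\to\infty$ if and only if $\cH$ has finite VC dimension.
\end{theorem}

The theorem combines Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:every}. Table \ref{tab:main} shows its two main cases. They resemble the agnostic and realizable rates of passive learning, with the budget of negative labels in place of the sample size. There are two differences. The fast rate needs no assumption on the labels, only slack in the budget. Also, the logarithm cannot be removed by any algorithm.

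\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & \textbf{Same budget} ($k=B$) & \textbf{With slack} ($k\le B/2$)\\
\hline
Upper bound, every class & $O\big(\sqrt{d\ln(eB/d)/B}\big)$ & $O\big(d\ln(eB/d)/B\big)$\\
Lower bound, some class & $\Omega\big(\sqrt{d\ln(eB/d)/B}\big)$ & $\Omega\big(d\ln(eB/d)/B\big)$
\end{tabular}
\caption{Regret as a fraction of the pool, for VC dimension $d$. The upper bounds hold for pools of every size.}\label{tab:main}
\end{table}

Fraud is usually rare, and the upper bound improves accordingly. If at most a known fraction $\pi$ of the pool is positive, the regret for $k=B$ is $O(m\sqrt{\pi d_B/B})$. Thus a budget of $\tilde O(d/(\pi\epsilon^2))$ brings the regret down to $\epsilon\pi m$. For $k\le B/2$, a budget of $\tilde O(d/(\pi\epsilon))$ suffices.

The upper bound has two parts. Section \ref{sec:pot} shows that, on any pool, a VC class supports a form of exponential weights as if it had only $(1/\gamma)^{O(d)}$ members. Every hypothesis is represented exactly. The error $\gamma$ is paid in missed value, of which we can afford a small fraction of $m$, and never in cost. Section \ref{sec:alg} turns any such scheme into an algorithm with a hard budget. It also gives a version that runs in polynomial time with an ERM oracle and has regret $O(m(d_B/B)^{1/3})$. The lower bounds are in Section \ref{sec:lower}. The longer proofs are collected in Appendix \ref{app:proofs}.

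\section{A Potential for a General Hypothesis Class}\label{sec:pot}

Fix a pool $S$ and identify $\cH$ with its restriction to $S$, which is finite. The algorithm will keep a vector of scores $L\in\reals^\cH$. Let $\chi_x\in\{0,1\}^\cH$ be the indicator of the hypotheses that flag $x$. A query of $x$ will change $L$ by a multiple of $\chi_x$.

\begin{definition}\label{def:pot}
Let $\gamma\in(0,1]$. A \emph{$(D,\gamma)$-potential} is a function $\Psi:\reals^\cH\to\reals$, together with numbers $0\le p(L,x)\le\bar p(L,x)\le1$, such that the following hold for all $L\in\reals^\cH$.
\begin{itemize}
\item[(P1)] $\Psi(0)\le D$ and $\Psi(L)\ge\max_hL(h)$.
\item[(P2)] For all $x\in S$ and $z\in[0,1]$,
\begin{align*}
\Psi(L+z\chi_x)-\Psi(L)&\le\min\{z,\ \bar p(L,x)(e^z-1)\},\\
\Psi(L-z\chi_x)-\Psi(L)&\le-p(L,x)(1-e^{-z}).
\end{align*}
\item[(P3)] $\frac1m\sum_{x\in S}\big(\bar p(L,x)-p(L,x)\big)\le\gamma$.
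\end{itemize}
\end{definition}

The familiar example is $\Psi(L)=\ln\sum_he^{L(h)}$, where $p=\bar p$ is the weighted fraction of hypotheses that flag $x$. It has $D=\ln|\cH|$, which grows with the pool. A small average gap between $p$ and $\bar p$ removes this growth.

\begin{lemma}\label{lem:pot}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$. For every pool and every $\gamma\in(0,1]$ there is a $(d\ln(3e/\gamma),\gamma)$-potential.
\end{lemma}

\begin{proof}
For weights $w:\cH\to[0,\infty)$ and a sequence $T$ of pool points, let
\[
\Phi_T(w)=\sum_{u\in\cH|_T}\max\{w(h)\mid h|_T=u\}.
\]
Let $\Phi_r(w)$ be the expectation of $\Phi_T(w)$ when $T$ consists of $r$ independent uniform pool points. The function $\Phi_r$ is monotone, subadditive and positively homogeneous. Put $w_x^+=w\chi_x$ and $w_x^-=w(1-\chi_x)$. Take $r=\lceil d/\gamma\rceil+d\le3d/\gamma$, and for $w=e^L$ define
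\[
\Psi(L)=\ln\Phi_r(w),\qquad \bar p(L,x)=\frac{\Phi_r(w_x^+)}{\Phi_r(w)},\qquad p(L,x)=1-\frac{\Phi_r(w_x^-)}{\Phi_r(w)}.
\]
Monotonicity and subadditivity give $0\le p\le\bar p\le1$. Property (P1) follows from Sauer's lemma and from $\Phi_T(w)\ge\max_hw(h)$.

For (P2), the weights after the two updates are $w+(e^z-1)w_x^+$ and $e^{-z}w+(1-e^{-z})w_x^-$. By subadditivity, $\Phi_r$ is multiplied by at most $1+\bar p(e^z-1)\le e^z$ in the first case, and by at most $1-p(1-e^{-z})$ in the second. Taking logarithms gives (P2).

For (P3), appending $x$ to $T$ gives $\Phi_{(T,x)}(w)=\Phi_T(w_x^+)+\Phi_T(w_x^-)$. Hence the average in (P3) equals $\Phi_{r+1}(w)/\Phi_r(w)-1$. Let $T$ have length $r+1$, and let $T_{-i}$ omit its $i$-th entry. For $V\subseteq\cH$, the difference $\big|V|_T\big|-\big|V|_{T_{-i}}\big|$ counts the pairs in $V|_T$ that differ only in coordinate $i$. The one-inclusion bound (Fact \ref{fact:vc}) therefore gives
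\[
\sum_{i=1}^{r+1}\Big(\big|V|_T\big|-\big|V|_{T_{-i}}\big|\Big)\le d\,\big|V|_T\big|.
\]
Apply this to $V_z=\{h\mid w(h)>z\}$ and integrate, using $\Phi_T(w)=\int_0^\infty\big|V_z|_T\big|\,dz$. After taking expectations over $T$ we get $(r+1)(\Phi_{r+1}(w)-\Phi_r(w))\le d\,\Phi_{r+1}(w)$. Thus the average in (P3) is at most $d/(r+1-d)\le\gamma$.
\end{proof}

\section{Auditing with a Hard Budget}\label{sec:alg}

Let $P\in(0,m]$ be a known upper bound on the total value of the pool. One can always take $P=m$. If $m\le B$ we can query every point, so we assume that $m>B$.

\subsection{The Optimal Rate}

\begin{algorithm}[ht]
\caption{Auditing on a budget}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} pool $S$ of size $m$, a $(D,\gamma)$-potential, $k$, $P$, $\epsilon>0$.
\STATE Put $S$ in uniformly random order, and set $\rho\leftarrow(1-\epsilon)k/m$.
\FOR{$\lambda=\epsilon,2\epsilon,4\epsilon,\ldots$, as long as $\lambda\le1/8$}
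\STATE $L\leftarrow0$,\quad $Z\leftarrow0$,\quad $a\leftarrow D/(\lambda P)$.
\WHILE{$\lambda Z<45D$}
\STATE If no points remain, halt. Otherwise let $x$ be the next point.
\STATE $g\leftarrow\lambda/(1+e^{-\lambda Z})$,\quad $q\leftarrow\min\{1,\ (p(L,x)-6\lambda)_++a\}$.
\STATE Query $x$ with probability $q$.
\IF{$x$ was queried}
\STATE $L\leftarrow L+\Big(\dfrac{a\,\val(x)}{q}-\dfrac{g\,\cost(x)}{q+g}\Big)\chi_x$,\quad $Z\leftarrow Z+\cost(x)$.
\ENDIF
\STATE $Z\leftarrow Z-\rho-2a$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:main} makes one pass over the pool. It scores hypotheses by importance-weighted estimates, as in EXP4 \citep{ACFS02}, and uses the implicit exploration of \citet{KNVM14} for the costs. The variable $Z$ records how far spending is ahead of schedule, and it sets the price $g/a$ of a unit of cost. Such prices are standard for bandits with knapsacks \citep{BKS18}. Subtracting $6\lambda$ from $p$ gives up a little value. In return, the second-order terms in the analysis of the cost cancel and do not accumulate over the pool.

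We call each iteration of the outer loop a \emph{phase}. The phases enforce the budget and give the fast rate for $k<B$. A phase ends early only if it spends far ahead of schedule at a high price. The potential shows that such spending is matched, in expectation, by a surplus of value over the benchmark. This surplus pays for the regret of the next phase, which is twice as cautious and may overspend only half as much. As a result, the overspending is a geometric sum, and only the first phase is charged to the regret.

\begin{theorem}[Guarantee for Alg.~\ref{alg:main}]\label{thm:alg}
Let $0\le k\le B<m$ and $B\ge1$. Run Alg.~\ref{alg:main} with a $(D,\gamma)$-potential, where $D\ge2\ln(2B)$, and with
\[
\epsilon=\min\left\{\frac{96Dm}{P(B-k)},\ \sqrt{\frac{96Dm}{PB}}\right\},
\]
where the first term is infinite if $k=B$. Then the algorithm has budget $B$. If the total value of the pool is at most $P$, its regret is at most $16\epsilon P+2m\gamma\ln(e/\gamma)$.
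\end{theorem}

The proof is in Appendix \ref{app:alg}. Together with Lemma \ref{lem:pot}, it gives our upper bound.

\begin{theorem}[Upper bound for VC classes]\label{thm:upper}
Let $1\le d\le B$ and $0\le k\le B$, and let $\cH$ have VC dimension at most $d$. For every pool of size $m$ and every $P\in(0,m]$, there is an algorithm with budget $B$ whose regret, whenever the total value is at most $P$, is at most
\[
C\min\left\{\frac{d_B\,m}{B-k},\ \sqrt{\frac{d_B\,Pm}{B}}\right\}.
\]
In particular, $R(\cH,B,k)\le Cd_B/(B-k+\sqrt{d_BB})$.
\end{theorem}

\begin{proof}
Take $\gamma=(d/B)^2$. Lemma \ref{lem:pot} gives a $(3d_B,\gamma)$-potential, and $3d_B\ge2\ln(2B)$. In Theorem \ref{thm:alg}, the term $16\epsilon P$ has the required form. The other term is at most $4m\sqrt\gamma\le4d_Bm/B$. The regret never exceeds $P$, so we may replace this term by $4\min\{P,d_Bm/B\}$, which also has the required form. For the last claim take $P=m$.
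\end{proof}

\subsection{An Efficient Version}

We do not know how to evaluate the potential of Lemma \ref{lem:pot} efficiently. A second potential needs only an \emph{ERM oracle}, which receives real weights on the pool and returns a hypothesis that maximizes the total weight of the flagged points. Let
\begin{equation}\label{eq:rad}
\Psi_r(L)=\E\max_{h\in\cH}\Big[L(h)+\sum_{i=1}^r\sigma_i\chi_{X_i}(h)\Big],
\end{equation}
where the $X_i$ are uniform pool points and the $\sigma_i$ are uniform signs, all independent. Perturbations of this kind have been used for contextual bandits and smoothed online learning \citep{RS16,HHSY22}. We show that for a suitable $r$, $\Psi_r$ is an $(O(d/\gamma),\gamma)$-potential.

\begin{theorem}[Auditing with an ERM oracle]\label{thm:oracle}
Let $1\le d\le B$, and let $\cH$ have VC dimension at most $d$. There is a polynomial-time algorithm with budget $B$ that makes $O(mB\ln m)$ calls to an ERM oracle, and has regret at most $Cm(d_B/B)^{1/3}$ against $\OPT(B)$.
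\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Theorem \ref{thm:upper} cannot be improved for any amount of slack.

\begin{theorem}[Lower bound for a worst-case class]\label{thm:lower}
For all $16\le d\le B$ and $0\le k\le B$, there is a class $\cH$ of VC dimension at most $d$ such that $R(\cH,B,k)\ge c\,d_B/(B-k+\sqrt{d_BB})$.
\end{theorem}

The pool in the proof has two halves. One half is flagged by every hypothesis and contains $k$ randomly placed negatives. In the other half, an all-positive set of density $\epsilon$ is hidden among fair coin flips. It is drawn from a random set system, in the style of the $\epsilon$-net lower bound of \citet{KPW92}, and finding it takes $\Omega((d/\epsilon)\ln(1/\epsilon))$ negative labels. An algorithm must either give up this set, or pay for the search by leaving part of the first half unexamined.

When $k=B$, the VC dimension determines the regret of each individual class up to a factor of $O(\sqrt{\ln(eB/d)})$.

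\begin{theorem}[Lower bound for every class]\label{thm:every}
There is a universal constant $d_0$ such that if $\cH$ shatters $d$ points and $d_0\le d\le B$, then $R(\cH,B,B)\ge c\sqrt{d/B}$.
\end{theorem}

If $\cH$ has infinite VC dimension we can take $d=B$, so its regret does not tend to zero. This gives the last claim of Theorem \ref{thm:main}. Both lower bounds are proved in Appendix \ref{app:lower}.

\section{Conclusion and Future Directions}

For every VC class, an auditor can nearly match the best hypothesis under the same budget, and the budget needed for this depends on the dimension and the accuracy alone. The worst-case rate is now known for every amount of slack.

Several questions remain. Our guarantee on the value holds in expectation, and we have not shown that the dependence on $P$ is optimal. The efficient algorithm has exponent $1/3$ where the optimal one has $1/2$, and we do not know whether this gap is necessary. The logarithm in Theorem \ref{thm:lower} comes from a random class on a pool of size polynomial in $B$, and it may be avoidable for geometric classes. Finally, some classes do much better than the worst case when there is slack. For thresholds with $k=0$, the scan of \citet{SSS13} has no regret with a budget of one. It would be interesting to characterize the regret of each class in this regime.

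\appendix

\section{Proofs omitted from the text}\label{app:proofs}

\subsection{Standard results}

\begin{fact}\label{fact:vc}
Let $V\subseteq\{0,1\}^r$ have VC dimension at most $d$, where $1\le d\le r$. Then $|V|\le(er/d)^d$ \citep{Sauer72}, and at most $d|V|$ unordered pairs in $V$ differ in exactly one coordinate \citep{HLW94}.
\end{fact}

\begin{fact}\label{fact:rad}
For a nonempty $V$ as in Fact \ref{fact:vc} and independent uniform signs $\sigma_i$, we have $\E\max_{u\in V}\sum_i\sigma_iu_i\le C\sqrt{dr}$ \citep[Section 8.3]{Vershynin18}.
\end{fact}

We use $e^z-1\le z+z^2$ for $z\in[0,1]$, and $1-e^{-z}\ge\max\{z/(1+z),\,z-z^2/2\}$ for $z\ge0$. For $z_1,z_2\ge0$, expanding $(e^{z_1}-1)(e^{-z_2}-1)\le0$ gives
\begin{equation}\label{eq:split}
e^{z_1-z_2}-1\le(e^{z_1}-1)-(1-e^{-z_2}).
\end{equation}

\subsection{Proofs for Section \ref{sec:alg}}\label{app:alg}

\subsubsection{Proof of Theorem \ref{thm:alg}}

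If $\epsilon>1/8$, the algorithm makes no queries and its regret is at most $P\le8\epsilon P$. So assume that $\epsilon\le1/8$. By the choice of $\epsilon$,
\begin{equation}\label{eq:eps}
\frac{96Dm}{\epsilon P}\le\max\{B-k,\epsilon B\}\le B-(1-\epsilon)k .
\end{equation}
Since $D\ge1$, $P\le m$ and $B<m$, this implies that $\epsilon\ge1/B$, and that $a\le1/96$ in every phase.

Round $t$ handles the $t$-th point $x_t$. Let $V_t$ and $U_t$ be the value collected and the cost paid in that round, and let $g_t$ be its value of $g$. The proof uses four lemmas. The first verifies the budget.

\begin{lemma}\label{lem:budget}
The algorithm pays at most $B$, whatever the numbers $p(L,x)$ are.
\end{lemma}

\begin{proof}
At the end of a phase, $Z\le45D/\lambda+1\le46D/\lambda$. A phase with $n$ rounds pays $Z+(\rho+2a)n\le\rho n+48Dm/(\lambda P)$. Summing over the phases gives at most $(1-\epsilon)k+96Dm/(\epsilon P)$, which is at most $B$ by \eqref{eq:eps}.
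\end{proof}

If no hypothesis has cost at most $k$, there is nothing more to prove. Otherwise, fix a hypothesis $h$ that attains $\OPT(k)$, and write
\[
\mu(x)=\chi_x(h)\val(x),\qquad\nu(x)=\chi_x(h)\cost(x),\qquad\Lambda=\Psi(L)-L(h).
\]
By (P1), $\Lambda$ is never negative, and it is at most $D$ at the start of each phase. Let $\gamma_t=\bar p(L,x_t)-p(L,x_t)$, evaluated before the update in round $t$.

\begin{lemma}\label{lem:round}
Conditioned on the past and on $x_t$, the change in $\Lambda$ during round $t$ has expectation at most that of
\[
a\Big[V_t-\mu(x_t)+12\lambda\,\val(x_t)+2\gamma_t\Big]-g_t\Big[\frac{U_t-a}{1-4\lambda}-\nu(x_t)\Big].
\]
\end{lemma}

\begin{proof}
Write $v=\val(x_t)$, $u=\cost(x_t)$ and $g=g_t$. Then $\E V_t=qv$ and $\E U_t=qu$. Let
\[
z_1=av/q,\qquad z_2=gu/(q+g),\qquad q_0=(p-6\lambda)_+ .
\]
We have $z_1,z_2\in[0,1]$, $g\le\lambda$ and $q-a\le q_0\le q$. The expected change in $L(h)$ is $\chi_{x_t}(h)\,q(z_1-z_2)\ge a\mu(x_t)-g\nu(x_t)$. Let $\Delta$ be the change in $\Psi$ if $x_t$ is queried. It suffices to show that
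\begin{equation}\label{eq:round}
q\Delta\le av(q+12\lambda+2\gamma_t)-\frac{g(qu-a)}{1-4\lambda}.
\end{equation}

We first treat the cost term. If $q_0>0$ then $q_0+2\lambda=p-4\lambda\le p(1-4\lambda)$. Also $1-e^{-z_2}\ge gu/(q+2g)$. Therefore, whether or not $q_0=0$,
\begin{equation}\label{eq:cost}
qp(1-e^{-z_2})\ge gu\,\frac{p\,q_0}{q_0+2\lambda}\ge\frac{gu\,q_0}{1-4\lambda}\ge\frac{g(qu-a)}{1-4\lambda}.
\end{equation}

If $q=1$ and $z_1\ge z_2$, then (P2) gives $\Delta\le z_1-z_2\le av-p(1-e^{-z_2})$, and \eqref{eq:round} follows from \eqref{eq:cost}.

In the other cases we use (P2), \eqref{eq:split} and $p\le\bar p$. For either sign of $z_1-z_2$, they give $\Delta\le\bar p(e^{z_1}-1)-p(1-e^{-z_2})$. Hence
\[
q\Delta\le av\,\bar p(1+z_1)-qp(1-e^{-z_2}),
\]
and it remains to check that $\bar p(1+z_1)\le q+12\lambda+2\gamma_t$. If $q=1$, this holds because $z_1<z_2\le\lambda$. If $q<1$, then $q=q_0+a$, so $\bar p\le(q-a)+6\lambda+\gamma_t$. The claim then follows from $z_1\le a/q\le1$ and $(q-a)(1+a/q)\le q$.
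\end{proof}

The next lemma shows that the price responds correctly to the spending. For the phase with parameter $\lambda$, let $I_\lambda$ be its set of rounds and $Z_\lambda$ its final value of $Z$. Define
\[
F_\lambda=\ln(1+e^{\lambda Z_\lambda}),\qquad Y_\lambda=\sum_{t\in I_\lambda}g_t\big(\nu(x_t)-(1+\lambda)k/m\big).
\]

\begin{lemma}\label{lem:pace}
For every phase that starts,
\[
\sum_{t\in I_\lambda}g_t\Big[\frac{U_t-a}{1-4\lambda}-\nu(x_t)\Big]\ge F_\lambda-D-Y_\lambda .
\]
\end{lemma}

\begin{proof}
Let $\rho'=\rho+2a\le2$, and let $\delta_t$ be the change in $\ln(1+e^{\lambda Z})$ during round $t$. By the definition of $g_t$ and by \eqref{eq:split},
\[
\delta_t=\ln\Big(1+\frac{g_t}{\lambda}\big(e^{\lambda(U_t-\rho')}-1\big)\Big)\le g_t\big[(1+\lambda)U_t-(1-\lambda)\rho'\big].
\]
Since $2(1-\lambda)\ge1+\lambda$ and $\rho\ge(1-\lambda)k/m$, we get
\[
\delta_t\le g_t\big[(1+\lambda)(U_t-a)-(1-\lambda)^2k/m\big].
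\]
Divide by $\kappa=(1+\lambda)(1-4\lambda)\in[\frac12,1]$. Since $(1-\lambda)^2\ge(1+\lambda)\kappa$, this gives
\[
\frac{\delta_t}{\kappa}\le g_t\Big[\frac{U_t-a}{1-4\lambda}-(1+\lambda)\frac km\Big].
\]
Now sum over the phase. The left side sums to $(F_\lambda-\ln2)/\kappa\ge F_\lambda-2\ln2\ge F_\lambda-D$.
\end{proof}

The last lemma shows that the costs of $h$ are unlikely to concentrate in rounds where the price is high. The points are sampled without replacement, and it is important that the bound does not involve $m$.

\begin{lemma}\label{lem:order}
For each $\lambda$ we have $\E e^{Y_\lambda}\le4B$, where $Y_\lambda=0$ if the phase does not start.
\end{lemma}

\begin{proof}
If $k=0$ then $Y_\lambda=0$, so let $k\ge1$. Set $g_t=0$ outside the phase. Then $g_t\in[0,\lambda]$ is determined by $x_1,\ldots,x_{t-1}$ and the algorithm's coins. Keep the algorithm and its input fixed, and regard $\E e^{Y_\lambda}$ as a function of the vector $\nu$. It is convex and nondecreasing. Its maximum over $\{\nu\in[0,1]^S\mid\sum_x\nu(x)\le k\}$ is therefore attained at the indicator of a set $K$ of $k$ points, so we may assume that $\nu$ has this form.

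Condition on the coins, on the relative order of $K$, and on the relative order of $S\setminus K$. The string $b=(\nu(x_1),\ldots,\nu(x_m))$ is then uniform among the binary strings of weight $k$, and $g_t$ is a function of $b_1,\ldots,b_{t-1}$. Extend this function by zero to all other prefixes. If the $b_t$ were independent with mean $k/m$, we would have
\[
\E[e^{g_tb_t}\mid b_1,\ldots,b_{t-1}]\le\exp\big((e^{g_t}-1)k/m\big)\le\exp\big((1+\lambda)g_tk/m\big),
\]
and hence $\E e^{Y_\lambda}\le1$. The true law of $b$ is this product law conditioned on weight $k$. Under the product law, the weight is below $2k$ with probability at least $1/2$ by Markov's inequality, and its most likely value is $k$. The conditioning event thus has probability at least $1/(4k)\ge1/(4B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The budget holds by Lemma \ref{lem:budget}. Let $G=\sum_t(V_t-\mu(x_t))$, summed over the rounds that take place. Let $M$ be the sum of $\mu(x)$ over the points that the algorithm never reaches. The regret is $\E[M-G]$.

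The past determines whether round $t$ takes place, and in which phase. We may therefore divide the inequality of Lemma \ref{lem:round} by $a=D/(\lambda P)$, sum over the rounds and take expectations. Within a phase, the changes in $\Lambda$ sum to at least $-D$, and the values $\val(x_t)$ sum to at most $P$. Using Lemma \ref{lem:pace} and $Y_\lambda\le D+e^{Y_\lambda-D}$, we obtain
\begin{equation}\label{eq:total}
\E G\ \ge\ \E\sum_\lambda\lambda P\Big(\frac{F_\lambda}{D}-15\Big)\ -\ \E\sum_\lambda\frac{\lambda P}{D}e^{Y_\lambda-D}\ -\ 2\,\E\sum_t\gamma_t ,
\end{equation}
where $\lambda$ ranges over the phases that start.

Consider the first sum. Every phase contributes at least $-15\lambda P$. A phase that ends with $\lambda Z\ge45D$ has $F_\lambda\ge45D$, so it contributes at least $30\lambda P$. This offsets the contribution of the next phase. All phases but the last end in this way, so the sum is at least $-15\epsilon P$. If $M>0$, then the last phase also ends in this way and has $\lambda>1/16$, so the sum is at least $P\ge M$. In both cases the first sum is at least $M-15\epsilon P$.

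For the second sum, the possible values of $\lambda$ add up to at most $1/4$. By Lemma \ref{lem:order} and $e^D\ge B^2$, its expectation is at most $PBe^{-D}\le P/B\le\epsilon P$.

For the third sum, given the past, $x_t$ is uniform among $m-t+1$ points. The gaps $\bar p-p$ lie in $[0,1]$, and by (P3) they add up to at most $\gamma m$ over the whole pool. Hence
\[
\E\sum_t\gamma_t\le\sum_{s=1}^m\min\{1,\gamma m/s\}\le\int_0^m\min\{1,\gamma m/s\}\,ds=m\gamma\ln(e/\gamma).
\]
Substituting the three bounds in \eqref{eq:total} gives $\E[M-G]\le16\epsilon P+2m\gamma\ln(e/\gamma)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
For $\Psi_r$ as in \eqref{eq:rad} with $r\ge d$, define
\[
p(L,x)=\Psi_r(L)-\Psi_r(L-\chi_x),\qquad\bar p(L,x)=\Psi_r(L+\chi_x)-\Psi_r(L).
\]
Both lie in $[0,1]$. Since $\Psi_r$ is convex, $p\le\bar p$, and the two changes in (P2) are at most $z\bar p$ and $-zp$ respectively. This implies (P2). Jensen's inequality and Fact \ref{fact:rad} give (P1) with $D=C\sqrt{dr}$.

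The average in (P3) equals $2(\Psi_{r+1}(L)-\Psi_r(L))$. Let $h^\circ$ be the random maximizer in the definition of $\Psi_{r+1}(L)$. For each $j\le r+1$,
\[
\Psi_r(L)\ge\E\Big[L(h^\circ)+\sum_{i\ne j}\sigma_i\chi_{X_i}(h^\circ)\Big]=\Psi_{r+1}(L)-\E\big[\sigma_j\chi_{X_j}(h^\circ)\big].
\]
Averaging over $j$ and using Fact \ref{fact:rad} gives $\Psi_{r+1}(L)-\Psi_r(L)\le C\sqrt{d/r}$. Thus, for a suitable $r=O(d/\gamma^2)$, $\Psi_r$ is a $(D,\gamma)$-potential with $D=\max\{Cd/\gamma,\,2\ln(2B)\}$.

Let $\ell=\ln(eB/d)$ and $\gamma=(d/(B\ell^2))^{1/3}$. Theorem \ref{thm:alg}, with $k=B$ and $P=m$, bounds the regret by
\[
Cm\Big(\sqrt{d/(\gamma B)}+\sqrt{d_B/B}+\gamma\ell\Big)\le Cm(d_B/B)^{1/3}.
\]

It remains to compute $p$. The score $L$ is always a linear combination of the vectors $\chi_x$. So $p(L,x)$ is the mean of a $[0,1]$-valued random variable that can be sampled with two oracle calls. In each round, average $O(\gamma^{-2}\ln m)=O(B\ln m)$ samples, subtract $\gamma/2$ and take the positive part. By Hoeffding's inequality, with probability at least $1-1/m$ all these estimates lie in their intervals $[(p-\gamma)_+,p]$.

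Consider an idealized run in which each estimate is clipped to its interval. Decreasing $p$ preserves (P2), so Lemma \ref{lem:round} holds conditionally on the estimate, with $\gamma_t$ increased by at most $\gamma$. This adds at most $2\gamma m$ to the regret bound. The real run differs from the idealized one with probability at most $1/m$, which adds at most $1\le m/B$. The budget holds in every run, by Lemma \ref{lem:budget}.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsubsection{Proof of Theorem \ref{thm:lower}}

For $d\ge16$ and small $\epsilon>0$, let
\[
n=\lceil d/\epsilon^5\rceil,\qquad N=\lceil\epsilon^{-d/2}\rceil,\qquad j=\Big\lceil\frac d{16}\ln\frac1\epsilon\Big\rceil,\qquad Q=\Big\lfloor\frac j{24\epsilon}\Big\rfloor .
\]

\begin{lemma}\label{lem:sets}
There is a universal $\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$ and $d\ge16$, a set $X$ of $n$ points has subsets $A_1,\ldots,A_N$ with the following properties.
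\begin{itemize}
\item[(a)] The family has VC dimension at most $d$.
\item[(b)] Every $A_i$ has at least $\epsilon n/2$ points.
\item[(c)] For every $T\subseteq X$ with $|T|\le Q$, at most $2\cdot8^{-j}N$ indices $i$ satisfy $|A_i\cap T|\ge j$.
\end{itemize}
\end{lemma}

\begin{proof}
Put each point in each set independently with probability $\epsilon$. If $d$ points are shattered, then there are $d$ distinct sets, each containing a prescribed $d-1$ of these points. Thus (a) fails with probability at most $(nN\epsilon^{d-1})^d\le(4d\epsilon^{d/8})^d$. By the Chernoff bound, (b) fails with probability at most $Ne^{-\epsilon n/8}$.

For (c) it suffices to consider $|T|=Q$. We have $\P[|A_i\cap T|\ge j]\le(eQ\epsilon/j)^j\le8^{-j}$, and $8^{-j}N\ge\epsilon^{-d/4}/8$. By the Chernoff bound, a fixed $T$ violates (c) with probability at most $\exp(-\epsilon^{-d/4}/24)$. For small $\epsilon$ we have $Q\le d/\epsilon^2$ and $\ln n\le d/\epsilon$, so there are at most $\exp(d^2/\epsilon^3)$ sets $T$. Since $d/4\ge3+d/16$, property (c) fails with probability at most $\exp\big(\epsilon^{-3}(d^2-\epsilon^{-d/16}/24)\big)$.

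All three failure probabilities tend to zero with $\epsilon$, uniformly over $d\ge16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon=c_0d_B/(B-k+\sqrt{d_BB})$, where $c_0$ is a sufficiently small universal constant. Then $\epsilon\le c_0\sqrt{d_B/B}\le c_0$. Since $B/d_B\ge\sqrt{eB/d}/e$, we have $d\ln(1/\epsilon)\ge d_B/4$. Hence $Q\ge(B-k+\sqrt{d_BB})/(3072c_0)$ and $B\le d/\epsilon^3$. For small $c_0$ it follows that
\begin{equation}\label{eq:params}
j\ge3,\qquad Q\ge\max\{16(B-k),\ 400\epsilon B,\ 2j,\ 48\},\qquad\max\{B,Q\}\le\epsilon^2n .
\end{equation}

The pool is $X\cup W$, where $X$ is as in Lemma \ref{lem:sets} and $W$ consists of $n$ further points. Hypothesis $h_i$ flags $W\cup A_i$, so the class has VC dimension at most $d$. Draw the labels as follows. Choose an index $I$ uniformly, and make $A_I$ positive. Label $X\setminus A_I$ by fair coins. In $W$, make a uniformly random set of $k$ points negative and the rest positive. Then $\cost(h_I)=k$.

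It suffices to bound the expected regret of a deterministic algorithm. Let $T$ be the set of the first $Q$ points that it queries in $X$, or all of them if there are fewer. We exclude three events.

The first is that $|T\cap A_I|\ge j$. To bound its probability, compare with the law under which all of $X$ is labeled by fair coins. For fixed $i$, consider a transcript that ends at the $j$-th query in $A_i$. It is at most $2^j$ times as likely given $I=i$ as under the comparison law. Averaging over $i$ and using (c), the event has probability at most $2^j\cdot2\cdot8^{-j}\le1/10$.

The second is that the algorithm makes at least $Q/2$ queries in $X\setminus A_I$, and fewer than $Q/8$ of the first $\lceil Q/2\rceil$ are negative. Given $I$, these answers are independent fair coins. By Hoeffding's inequality, the probability is at most $e^{-Q/16}\le1/10$.

For the third, list $W$ in the order of the queries, followed by the unqueried points in a fixed order. Each listed point is chosen without knowledge of the unrevealed labels in $W$, which are exchangeable. So the negatives occupy a uniformly random set of $k$ positions in the list. The third event is that the last $\lceil\epsilon n\rceil$ positions contain at least $Q/16$ negatives. By Markov's inequality, its probability is at most $32\epsilon k/Q\le1/10$.

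Suppose that none of these events occurs. We claim that the algorithm misses at least $\epsilon n/4$ of the positives flagged by $h_I$. If $|T|<Q$, it misses at least $\epsilon n/2-Q\ge\epsilon n/4$ points of $A_I$. If $|T|=Q$, it makes at least $Q-j\ge Q/2$ queries in $X\setminus A_I$, and pays at least $Q/8$ there. By \eqref{eq:params}, it then sees at most $B-Q/8\le k-Q/16$ negatives in $W$. The unqueried part of the list therefore contains at least $Q/16$ negatives, so it includes the last $\lceil\epsilon n\rceil$ positions. These hold at least $\epsilon n-Q/16\ge\epsilon n/4$ positives, which proves the claim.

Finally, the algorithm may find positives that $h_I$ does not flag. These lie in $X\setminus A_I$, where the expected numbers of positive and negative answers are equal, and hence at most $B$. The expected regret is thus at least $0.7\cdot\epsilon n/4-B\ge\epsilon n/8=\epsilon m/16$.
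\end{proof}

\subsubsection{Proof of Theorem \ref{thm:every}}

\begin{proof}
Let $s=\lfloor d/2\rfloor$, and arrange $2s$ shattered points in pairs. The pool has $n$ copies of each point, where $n$ is large. In each pair, choose a \emph{good} point uniformly and independently, and call the other point \emph{bad}. Set
\[
\theta=\frac{B-4\sqrt B}{sn},\qquad\tau=\frac14\sqrt{s/B}.
\]
We may assume that $B\ge64$ and $(1+\tau)\theta\le1/2$. Independently, make each copy of a good point negative with probability $\theta$, and each copy of a bad point negative with probability $(1+\tau)\theta$. Some hypothesis flags exactly the good points. Let $A$ be the event that its cost is at most $B$. By Chebyshev's inequality, $\P[A]\ge15/16$.

Let $N_g$ and $N_b$ count the algorithm's queries to copies of good and bad points. Define
\[
F=sn-N_g-N_b,\qquad J=sn-N_g+N_b\in[0,2sn].
\]
On $A$, the number of positives found falls short of $\OPT(B)$ by at least $F-B$.

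We first use the budget to bound $F$ in terms of $J$. Let $\xi$ be $\theta N_g+(1+\tau)\theta N_b$ minus the number of negative answers. Given the choice of good points, $\xi$ is a sum of martingale differences. Its second moment is at most the expected number of negative answers, so $\E|\xi|\le\sqrt B$. The budget implies that
\[
N_g+(1+\tau)N_b\le sn+\zeta,\qquad\text{where }\zeta=\frac{4\sqrt B+|\xi|}{\theta}\ \text{ satisfies }\ \E\zeta\le\frac{10sn}{\sqrt B}.
\]
Equivalently, $\tau N_b\le F+\zeta$. Since $J=F+2N_b$, we get $(2+\tau)F\ge\tau J-2\zeta$, and hence $F\ge\tau J/3-\zeta$.

Next we bound $J$. Exchanging good and bad in one pair changes the law of the entire labeling by a Kullback--Leibler divergence of at most $4n\tau^2\theta\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. So each pair contributes at most $n/2$ to $\E[N_g-N_b]$, and $\E J\ge sn/2$. It follows that $\E[J\mathbf 1_A]\ge3sn/8$.

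Combining the two bounds,
\[
\E[(F-B)\mathbf 1_A]\ge\frac{sn}{\sqrt B}\Big(\frac{\sqrt s}{32}-10\Big)-B .
\]
For $d\ge d_0$ and $n$ large enough, this is at least $cm\sqrt{d/B}$, where $m=2sn$. The event $A$ depends only on the instance. Hence some labeling that arises under $A$ has at least this regret.
\end{proof}

\end{document}
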